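# Basis Path Set in Neural Networks by Elementary Row Operations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhu, Meng, Chen and Ma proved that their hierarchical algorithm HBPS finds a basis path set in a fully connected neural network whose independent substructure paths share no edge, and they determined the cardinality of this set. This paper gives a short and self-contained proof of their theorem. The key observation is that each concatenation made by the algorithm adds one row of a square matrix to another, starting from the identity matrix. Independence and cardinality are then immediate, and one more equation shows that every path is an integer combination of the basis paths. The proof covers every random choice of the algorithm.

## 1 Introduction

The G-SGD algorithm of Meng et al. [2] trains a ReLU network through the values of a small set of basis paths. Zhu, Meng, Chen and Ma [1] defined basis paths by adding and removing paths in a graph, and designed Algorithm HBPS to find them. The algorithm splits the network into substructures and runs a subroutine on each. Its correctness is the main theorem of [1]. The proof there has three parts: an induction on the layers to count the paths, an edge swapping argument to represent a given path, and a cancellation argument between substructures. A later algorithm [3] treats substructures with shared edges.

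It is well known that the paths of a network with $m$ edges and $H$ hidden nodes span a real space of dimension $m-H$. Meng et al. [2] showed this for multi-layer perceptrons. For acyclic networks it appears in [4], and Verbockhaven [5] recently reproved it by induction on the hidden nodes, using row and column operations on the matrix of all paths. In software testing the count goes back to McCabe [6]. The shortest earlier argument for an explicit basis that we know is the one in Matuschke [7, Section 6.2]. It builds paths from a tree, orders them so that their incidence matrix is triangular, and compares their number with the dimension of the flow space.

To prove the theorem of [1] along that route, one would describe the output of the subroutine explicitly, find a triangular order, compare the count with the dimension, and then pass from real to integer coefficients. We replace these steps by one invariant and one equation. The invariant is that the subroutine only performs elementary additions on a basis of $\mathbb Z^m$.

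Two ingredients come from earlier work. Meng et al. [2, Section 4.3] complete their basis paths by $H$ unit vectors to a nonsingular matrix, which they use to update weights. We use a matrix of the same kind. Our closing equation is the standard reason why a flow supported on a forest is zero.

This paper makes three contributions. 1) The subroutine of [1] is recognized as a sequence of row additions, so its output never has to be described or ordered. 2) The constraint of HBPS is shown to force every substructure to be selected, so no cancellation between substructures has to be analyzed. 3) The same proof shows that the subroutine alone already works in networks with arbitrary layer skipping. No result of the cited papers is used in the proofs.

## 2 Basic Knowledge

### 2.1 The neural network graph and its paths

A *network* $G=(V,E)$ is a finite directed graph whose nodes are divided into nonempty layers $O^0,\dots,O^L$, where $L\ge1$ and every edge goes from a lower layer to a higher one. Edges may skip layers, and the widths of the layers are arbitrary. The nodes outside the input layer $O^0$ and the output layer $O^L$ are *hidden*. Let $m=|E|$ and let $H$ be the number of hidden nodes. The network is *fully connected* if any two layers are joined either by all possible edges or by none.

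Let $P$ be the set of directed paths from $O^0$ to $O^L$. We identify an edge with its unit vector in $\mathbb Z^E$, and a path with the sum of its edges. Concatenation of paths is then vector addition.

### 2.2 Path operations and basis path set

The path operations of [1] act on multigraphs. Adding a path adds one copy of each of its edges. Removing a path deletes one copy of each, and is allowed only when all of them are present. A path $p$ is *represented* by a path set $B$ if it can be reached from a member of $B$ by finitely many additions and removals of members of $B$.

Equivalently, $p$ is an integer combination of $B$. Indeed, the operations produce only integer combinations. Conversely, given such a combination, perform all the additions first. Each removal is then allowed, because the current multigraph is $p$ plus the paths still to be removed.

**Definition 1** (basis path set) [1] A set $B\subseteq P$ is *independent* if none of its members is represented by the others. It is a *basis path set* if it is independent and represents every path in $P$.

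In particular, a linearly independent subset of $P$ is independent.

Knowing the real dimension is not enough to recognize a basis path set. Take widths $1,2,1,2,1,2,1$, with consecutive layers fully connected and no skipping, so that $m-H=4$. Name each path by its three binary choices. The four paths $p_{000},p_{011},p_{101},p_{110}$ are linearly independent, yet they do not represent
$$p_{111}=\tfrac12\,(p_{011}+p_{101}+p_{110}-p_{000}).$$

## 3 Basis Path Representation by Row Operations

We first state the lower level of Algorithm HBPS, leaving all of its choices free.

**Subroutine**$(G)$

**Input:** A network $G$ in which every hidden node has an entering edge and a leaving edge.

**Output:** A path set $B$.

*% Step 1. (Direct edges and cross edges) %*

For each hidden node $v$, choose one edge $d_v$ leaving $v$ and call it *direct*. The other edges leaving $v$ are *cross* edges. Let $B$ be the set of edges leaving the input layer.

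*% Step 2. (Concatenation) %*

**For** each hidden node $v$, lower layers first, **do**

- Let $P(v)$ be the set of paths in $B$ that end at $v$, and choose $p^*\in P(v)$.
- (a) For each cross edge $e$ leaving $v$, put $p^*+e$ into $B$.
- (b) For each $q\in P(v)$, replace $q$ by $q+d_v$ in $B$.

**End For**

Output $B$.

The subroutine in [1] is the special case in which $G$ is fully connected without skipping and the direct edges are chosen by extending a matching between consecutive layers. It handles a whole layer at once, which makes no difference because no edge lies within a layer.

The procedure is well defined. When the turn of $v$ comes, each edge entering $v$ is the last edge of a path in $B$, placed there in Step 1 or at the turn of its tail. So $P(v)\neq\emptyset$. After that turn, no path in $B$ ends at $v$ again. All paths in $B$ start in the input layer, so the output is a subset of $P$.

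**Lemma 1** For all choices in Subroutine$(G)$, the output $B$ is a linearly independent basis path set of $G$, and $|B|=m-H$.

**Proof:** During Step 2, keep a matrix whose rows are the current paths of $B$, the $H$ direct edges, and the cross edges not yet used in (a). At the start its rows are the $m$ unit vectors. Operation (a) adds the row $p^*$ to the row $e$. Operation (b), which comes afterwards, adds the row $d_v$ to the row $q$. Adding one row to another can be undone by a subtraction, so the rows always form a basis of $\mathbb Z^E$.

At the end the rows are the paths of $B$ and the $H$ direct edges. Hence $B$ is linearly independent, $|B|=m-H$, and every $p\in P$ can be written as
$$p=\sum_{b\in B}x_b\,b+\sum_{u\text{ hidden}}y_u\,d_u,\qquad x_b,\,y_u\in\mathbb Z. \tag{1}$$

Suppose some $y_v\ne0$, and take such a node $v$ in the lowest possible layer. Apply to (1) the linear map
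$$z\longmapsto\sum_{e\text{ leaves }v}z_e-\sum_{e\text{ enters }v}z_e .$$
It sends every path in $P$ to $0$, and it sends $d_v$ to $1$. Any other direct edge $d_u$ touching $v$ comes from a lower layer, so $y_u=0$. Thus (1) gives $0=y_v$, a contradiction. Therefore all $y_u$ vanish, and $B$ represents $p$. ∎

## 4 Correctness of the Hierarchical Algorithm

Now let $G$ be a fully connected network, possibly with skipping edges.

**Definition 2** (substructure path) [1] Let $G^S$ be the graph on $\{0,\dots,L\}$ that has the edge $(k,l)$ whenever $G$ has edges from $O^k$ to $O^l$. A *substructure path* is a path from $0$ to $L$ in $G^S$, and $P^S$ is the set of these paths. The *sub-graph of $G$ along* $s\in P^S$ consists of the layers visited by $s$ and, for each edge $(k,l)$ of $s$, all edges from $O^k$ to $O^l$.

Each such sub-graph is a fully connected network without skipping, so it is a valid input for the subroutine. Every $p\in P$ lies in the sub-graph along its own sequence of layers. Substructure paths are also identified with their edge vectors. Up to coordinates that are always zero, these are the substructure path vectors of [1].

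**Algorithm HBPS** [1]

**Input:** A fully connected network $G$.

**Output:** A path set $B$.

*% Step 1. (The upper level) %*

Choose a maximal linearly independent subset $P^S_{ind}=\{p_1,\dots,p_R\}$ of $P^S$. If two distinct members share an edge, report this and exit.

*% Step 2. (The lower level) %*

For $r=1,\dots,R$, let $G_r$ be the sub-graph of $G$ along $p_r$, and let $B_r$ be the output of Subroutine$(G_r)$.

Output $B=\bigcup_{r=1}^R B_r$.

The following is Theorem 1 of [1], with the constraint imposed there by the algorithm written into the statement.

**Theorem 1** Let $G$ be a fully connected network, and suppose that no two paths of $P^S_{ind}$ share an edge. Then, for all choices made by Algorithm HBPS, its output $B$ is a basis path set of $G$, and
$$|B|=\sum_{r=1}^{R}(m_r-H_r),$$
where $G_r$ has $m_r$ edges and $H_r$ hidden nodes.

**Proof:** Let $s\in P^S$. By maximality, $s=\sum_r c_rp_r$ with real coefficients. Choose $r$ with $c_r\neq0$. The paths $p_1,\dots,p_R$ share no edge, so $s$ has the nonzero coordinate $c_r$ on every edge of $p_r$. Thus $s$ contains $p_r$. Both paths run from $0$ to $L$, so $s=p_r$.

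Hence $P^S=P^S_{ind}$. Every $p\in P$ therefore lies in some $G_r$, and by Lemma 1 it is represented by $B_r$.

The sub-graphs $G_r$ share no edge, so the linearly independent sets $B_r$ are supported on disjoint sets of coordinates. Consequently they are pairwise disjoint, and their union is linearly independent. So $B$ is a basis path set, and Lemma 1 gives $|B|=\sum_r(m_r-H_r)$. ∎

The constraint cannot be deleted from Algorithm HBPS. Take the layers $\{a,a'\},\{u\},\{v\},\{w\}$, join consecutive layers, and add the edge $(u,w)$. The two substructure paths are linearly independent and share their first edge. Step 2 would return all four paths of the network, although
$$(a,u,v,w)=(a',u,v,w)+(a,u,w)-(a',u,w).$$

Lemma 1, however, needs neither this constraint nor full connection. Whenever every hidden node has an entering edge and a leaving edge, running the subroutine on $G$ itself gives a basis path set of $m-H$ paths. If Theorem 1 also applies, the two outputs are linear bases of the span of $P$, so the sum in Theorem 1 equals $m-H$.

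## 5 Conclusion

The correctness of Algorithm HBPS rests on two facts. At the lower level, concatenations are row additions, so the output and the direct edges together form a basis of $\mathbb Z^E$. At the upper level, edge-disjoint substructure paths span no further substructure path. These facts give the theorem of [1] with integer coefficients, for all widths and all random choices. The first fact holds with arbitrary layer skipping, so the subroutine can be used directly on the networks that the upper level rejects.

## Appendix A

Table 1: Notations

| Notation | Description |
|---|---|
| $O^l$ | layer $l$ of the network $G=(V,E)$ |
| $m$, $H$ | numbers of edges and hidden nodes of $G$ |
| $P$ | paths from $O^0$ to $O^L$, regarded as vectors in $\mathbb Z^E$ |
| $d_v$ | direct edge leaving the hidden node $v$ |
| $P(v)$ | paths in $B$ that end at $v$ when its turn comes |
| $p^*$ | member of $P(v)$ that is extended by the cross edges |
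| $G^S$, $P^S$ | graph of layers and its paths from $0$ to $L$ |
| $P^S_{ind}=\{p_1,\dots,p_R\}$ | maximal linearly independent subset of $P^S$ |
| $G_r$, $B_r$ | sub-graph along $p_r$ and the output of the subroutine on it |
| $m_r$, $H_r$ | numbers of edges and hidden nodes of $G_r$ |
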